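# Prototypes via Partitions: The VC Dimension of Nearest-Prototype Classifiers in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-prototype classifier stores $m$ labelled points of $\mathbb R^d$ and classifies an input by a vote among the $k$ stored points closest to it. We determine the VC dimension of these classifiers, up to absolute constants, for every $d$ and every $k\le m/2$. It is $\Theta(m)$ on the line, $\Theta(m\log 2k)$ in the plane, and $\Theta(dm\log m)$ from dimension three on. For $k=1$ this settles the two dimensions that remained open. It also answers a question of Gunn and Kuncheva: the plane does behave differently from every higher dimension.

We then show that the logarithm disappears when the data have a density. For $k=1$ and a bounded density on a cube of any fixed dimension, the uniform generalization error is $O(\sqrt{m/n})$, which is optimal. For an arbitrary density, the law of large numbers holds uniformly over all partitions into $o(n)$ convex cells. Together these results determine how fast the number of prototypes may grow with the sample size while uniform convergence is retained.

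## 1 Introduction

A laboratory that has classified thousands of tissue samples may wish to pass on its experience as a short list of reference profiles, each with a diagnosis. A new sample then receives the diagnosis of the closest profile. The profiles need not come from real patients, and they can be moved freely to fit the training data. This freedom has a statistical price, since a long enough list will also fit noise.

The price is measured by the VC dimension. With $m$ prototypes in $\mathbb R^d$ there are $dm$ real parameters, and standard counting bounds the VC dimension by $O(dm\log m)$. When can a prototype really memorize $\log m$ labels? Does voting among several prototypes change the answer? Can such memorization occur on data drawn from a density?

**Approach.** We start from an idea that Deng et al. [4] introduced to analyze adversarial domain generalization. Their discriminator ends in an argmax of affine scores, and many of its outputs stand for the same domain. They give each cell of a grid its own output, so that this simple layer imitates an arbitrary partition. The error is confined to boundary cells, where a density bound controls it.

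A prototype rule is a layer of this kind, and one output per grid cell memorizes $m$ labels. To memorize more, we arrange for each output to own one cell in each of about $\log m$ differently shaped grids at once. To prove upper bounds, we count the partitions that the layer can produce before labels are attached. Under a density, we apply the boundary-cell argument to grids adapted to the shapes of the parts, and show that these grids can be chosen in only exponentially many ways.

**Contributions.** Section 3.1 determines the VC dimension for all $d$ and all $k\le m/2$. Section 3.2 removes the logarithm, in every fixed dimension, for distributions with a density. Section 3.3 characterizes the prototype budgets for which training error converges uniformly to test error. All proofs are in Supplementary Section A.

**Related Work.** Devroye, Györfi and Lugosi [5, Chapter 19] bounded the growth function for $k=1$. Their bounds give consistency of empirical risk minimization when $m\to\infty$ and $m\log n=o(n)$ in the plane, or $m^2\log n=o(n)$ in higher dimensions. Gunn and Kuncheva [7] placed the VC dimension between $2m+1$ and $O(m\log m)$ in the plane, and between $dm+2-d$ and $O(m^2\log m)$ for fixed $d\ge3$. They asked whether the plane is fundamentally different.

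The upper bound $O(dm\log m)$ follows by counting sign patterns. Anthony [1] recently gave a growth-function bound valid for all $k$, for the voting model of Hajnal, Liu and Turán [8]. For $k=1$ and $d\ge4$, a matching lower bound follows from the theorem of Csikós, Mustafa and Kupavskii [2] on intersections of halfspaces, because a polytope is a Voronoi cell [7]. We claim no novelty for these two bounds. The polytope argument cannot reach $d=3$, where polytopes have VC dimension linear in the number of facets [6]. To our knowledge, a factor of $\log m$ remained open for both $d=2$ and $d=3$.

For distributions with a density, Ranga Rao [15] proved the uniform law of large numbers over single convex sets. Lugosi and Nobel [12] treat data-dependent partitions under a condition on their growth function. Our Theorem 3.3 needs no such condition when the cells are convex.

Several of our tools are borrowed. Dyadic rectangles drive the lower bounds of Pach and Tardos [14] and of [2], and binary nets were used for range counting by Wei and Yi [17]. Compression to support vectors goes back to [11]; see [3] for multiclass linear predictors. Our count of packings uses the maximum-degree method of Kleitman and Winston [10].

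## 2 Formal setup

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with law $P$ on $\mathbb R^d\times\{0,1\}$, and let $P_n$ be their empirical measure. We write $\asymp$ for equality up to absolute constant factors. Probabilities and expectations of suprema are outer ones where necessary.

**Classifiers.** Take prototypes $c_1,\dots,c_m\in\mathbb R^d$, each labelled $0$ or $1$. The associated rule outputs $1$ at $x$ if at least $k/2$ of the $k$ prototypes nearest to $x$ have label $1$. Distances are Euclidean, and ties are broken by index. Let $\mathrm{NN}(d,m,k)$ be the class of these rules.

Define $\mathrm{LIN}(d,m,k)$ in the same way from $m$ labelled affine scores $s_i(x)=\langle w_i,x\rangle+b_i$, of which the $k$ largest vote. For $k=1$ this is the last layer of the discriminator in [4], with repeated labels. The choice $s_i(x)=2\langle c_i,x\rangle-|c_i|^2$ shows that $\mathrm{NN}(d,m,k)\subseteq\mathrm{LIN}(d,m,k)$.

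**Loss function.** The test and training errors of a rule $h$ are $R(h)=P(h(X)\ne Y)$ and $R_n(h)=P_n(h(X)\ne Y)$. The uniform generalization error of a class $\mathcal H$ is
$$G_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|R_n(h)-R(h)|.$$

**Remark 2.1.** On a finite set, a small change of the biases $b_i$ removes all ties and preserves every ranking. We may therefore ignore ties when counting labellings by $\mathrm{LIN}$. A construction with fewer than $m$ prototypes or scores can be padded with distant prototypes or very low scores.

## 3 Theoretical Results

### 3.1 Distribution-free analysis

**Theorem 3.1.** *For all $d\ge1$ and $1\le k\le m/2$,*
$$\mathrm{VC}(\mathrm{NN}(d,m,k))\asymp\begin{cases}m,&d=1,\\ m\log(2k),&d=2,\\ dm\log m,&d\ge3.\end{cases}$$
*For $d\ge2$ the same holds for $\mathrm{LIN}(d,m,k)$. Moreover, $\mathrm{VC}(\mathrm{LIN}(2,m,1))<26m$ for all large $m$, and if $m\ge4$ is a power of two then*
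$$\mathrm{VC}(\mathrm{NN}(d,m,1))\ge\Big\lfloor\frac{d-1}2\Big\rfloor\,\frac m4\,\log_2\frac m2. \tag{1}$$

Agnostic learning of a class of VC dimension $V$, to accuracy $\varepsilon$ with confidence $1-\delta$, takes $\Theta((V+\log(1/\delta))/\varepsilon^2)$ samples. The theorem therefore determines the sample complexity of these classes too.

The reason for the planar bound is as follows. An argmax partition is determined by $3m$ sample points together with their grouping into cells. Describing an arbitrary grouping takes about $m\log m$ bits. In the plane the groups cannot cross, and $O(m)$ bits suffice. Voting restores the logarithm, but only among clusters of $O(k)$ prototypes. A third dimension restores it completely, because each input can then select its own grid.

### 3.2 Generalization under a density

The point sets behind (1) are carefully arranged. We next show that samples from a density do not allow this kind of memorization.

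**Assumption 3.1 (Boundedness).** The law of $X$ is supported on $[0,1]^d$ and has a density bounded by $B$.

**Theorem 3.2.** *Under Assumption 3.1, for all $m$ and $n$,*
$$G_n(\mathrm{LIN}(d,m,1))\le C(d,B)\sqrt{m/n}.$$
*If $X$ is uniform on the cube, $Y$ is an independent fair coin and $m\le n$, then $G_n(\mathrm{NN}(d,m,1))\ge c\sqrt{m/n}$ for an absolute $c>0$.*

There is no margin condition here, and the cells may be arbitrarily thin. The key fact is that essentially different convex shapes of equal volume overlap only slightly. Any large family of shapes therefore has very many intersecting pairs, which leaves few ways to choose disjoint ones.

This fact concerns convex sets in general, and it has a consequence beyond prototypes. Put
$$\Delta_n(m)=\sup\sum_{j=1}^m\sum_{y\in\{0,1\}}\big|P_n(K_j\times\{y\})-P(K_j\times\{y\})\big|,$$
where the supremum is over pairwise disjoint convex sets $K_1,\dots,K_m\subseteq\mathbb R^d$, possibly empty.

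**Theorem 3.3.** *If $X$ has a density and $m_n=o(n)$, then $\Delta_n(m_n)\to0$ almost surely.*

Thus the estimation error of a histogram with $o(n)$ convex cells vanishes, however the cells depend on the data. This covers partitions produced by nearest-centre clustering and by oblique decision trees.

### 3.3 Characterization of safe prototype budgets

**Definition 3.1.** A sequence $(m_n)$ is *safe* for $P$ if $G_n(\mathrm{NN}(d,m_n,1))\to0$.

**Theorem 3.4.** *Fix $d$.*

1. *A sequence is safe for every $P$ under which $X$ has a density if and only if $m_n=o(n)$.*
2. *For $d\le2$, it is safe for every $P$ if and only if $m_n=o(n)$.*
3. *For $d\ge3$, it is safe for every $P$ if and only if $m_n\log m_n=o(n)$.*

*If $(m_n)$ is safe for $P$ and $m_n\to\infty$, then the expected test error of any minimizer of $R_n$ over $\mathrm{NN}(d,m_n,1)$ tends to the Bayes error.*

## 4 Discussion

For the nearest-prototype rule in a fixed dimension, the logarithm in the classical bounds is needed only when the dimension is at least three and no density bound is available. Voting among many prototypes brings it back in the plane.

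Our results leave the leading constants open. For $k=1$ and large $m$, the planar constant lies between $2$ and $26$. We have not optimized the dependence on $d$ in Theorem 3.2, and we do not know its analogue for $k>1$.

## A Supplementary: Proofs

We use the following known results.

* **Sign patterns.** $N$ linear forms on $\mathbb R^D$ take at most $\sum_{i\le D}2^i\binom Ni\le(2e(1+N/D))^D$ sign patterns in $\{-,0,+\}^N$.
* **Crossing-free partitions [16].** A set of $N$ points in the plane has $O(12.24^N)$ partitions whose classes have pairwise disjoint convex hulls. General position is not needed, since a small perturbation keeps disjoint hulls disjoint.
* **Shallow cuttings [13].** Given $m$ nonvertical planes in $\mathbb R^3$, let the *depth* of a point be the number of planes strictly above it. For $1\le k\le m$, the points of depth at most $k$ can be covered by $O(m/k)$ closed, possibly unbounded tetrahedra, the interior of each meeting at most $k$ planes.
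* **Covering [9].** A subset of $\{0,1\}^n$ of VC dimension $V$ has an $\varepsilon$-cover in normalized Hamming distance of size at most $e(V+1)(2e/\varepsilon)^V$.

We also use the elementary fact that $2^\alpha\le(A(1+\alpha))^C$ with $A\ge2$ implies $\alpha=O_C(\log A)$. In Sections A.1 and A.2, all constants are absolute.

### A.1 Upper bounds in Theorem 3.1

**All dimensions.** On $n$ points, a rule in $\mathrm{LIN}(d,m,k)$ is determined by its labels and the signs of the differences $s_i(x)-s_j(x)$. These are at most $nm^2$ linear forms in $D=(d+1)m$ parameters. The number of labellings is therefore at most
$$2^m\big(2e(1+nm^2/D)\big)^D. \tag{2}$$
If $n=\alpha D$ points are shattered, then $2^\alpha\le4em^2(1+\alpha)$. Hence $n=O(dm\log m)$.

**The line.** If $c_i$ is among the $k$ nearest prototypes at $x$, it remains so at every point between $x$ and $c_i$. So each prototype votes on an interval. The rule changes value at most $2m$ times, and the VC dimension is at most $2m+1$.

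**The plane, $k=1$.** An *argmax partition of order $m$* of a finite set is the unordered partition obtained by grouping its points according to the winner among $m$ affine scores.

**Lemma A.1.** *A set of $n\ge3m$ points in the plane has at most $Cm\binom n{3m}12.24^{3m}$ argmax partitions of order $m$. For every $n$, the number is at most $(C(1+n/m))^{3m}$.*

*Proof.* Take such a partition. Number its nonempty classes $1,\dots,j$, and let $i(x)$ be the class of $x$. By Remark 2.1 and scaling, the system
$$\langle W_{i(x)}-W_i,(x,1)\rangle\ge1\qquad\text{for all }x\text{ and all }i\ne i(x)$$
has a solution $W\in(\mathbb R^3)^j$. Let $W^*$ be the unique solution of least Euclidean norm.

By the optimality conditions, $W^*$ is a nonnegative combination of the normals of tight constraints. By Carathéodory's theorem for cones, at most $3j$ of them are needed. Then $W^*$ is also the least-norm solution of every subsystem containing these constraints. Choose a set $S$ of exactly $3m$ points that includes the points occurring in them.

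Record $j$, the set $S$, and the unordered partition induced on $S$. These data determine the subsystem with $x\in S$ up to a permutation of $1,\dots,j$, even if some classes miss $S$. They therefore determine $W^*$ up to permutation, and so the whole partition.

The regions where different scores win strictly are convex and disjoint. Hence the partition of $S$ is crossing-free, and the first bound follows from [16]. It implies the second when $n\ge3m$. For $n<3m$, apply [16] directly. ∎

At $n=26m$ we have $\binom{26m}{3m}\le2^{13.42m}$ by the binary entropy bound, and $12.24^{3m}\le2^{10.85m}$. Attaching labels to the classes gives at most $Cm\,2^{25.27m}$ labellings. This is less than $2^{26m}$ for large $m$, which proves the explicit planar bound.

**The plane, general $k$.** We first localize the vote.

**Lemma A.2.** *Let $h\in\mathrm{LIN}(2,m,k)$ with $k\le m/2$. Every finite planar set has an argmax partition of order $r=\lceil Cm/k\rceil$ such that, on each class, $h$ agrees with a member of $\mathrm{LIN}(2,9k,k)$.*

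*Proof.* Remove ties on the set, and view the graphs of the scores as planes in $\mathbb R^3$. Let $\tau(x)$ be the $(k+1)$-st largest score at $x$. For $x$ in the set, the lifted point $p_x=(x,\tau(x))$ has depth $k$.

Take a shallow cutting and keep the tetrahedra that contain a lifted point. Intersect them with a box that has all lifted points in its interior. Let $V$ be the set of vertices of the resulting polytopes. Then $|V|=O(m/k)$, and $\operatorname{conv}V$ contains every $p_x$.

Consider a vertex of a polytope containing $p_x$. A plane strictly above this vertex either passes above or through $p_x$, or meets the interior of the polytope. So the vertex has depth at most $2k+1$.

Raise the points of $V$ by small generic amounts, which does not increase their depths. The lower hull of $V$ now consists of at most $2|V|$ triangles. It is the graph of a convex function $g$, the maximum of their affine functions. If the amounts are small enough, $g(x)$ is less than the $k$-th largest score at every point $x$ of the set.

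Group the points by the winner among these affine functions. Each point then lies in the projection of its triangle. A score that votes at $x$ exceeds $g(x)$, so its plane lies strictly above one of the three vertices of that triangle. Hence at most $3(2k+1)\le9k$ scores ever vote in a given class. ∎

By (2), a class of $n_j$ points has at most $(2k(1+n_j))^{Ck}$ labellings by $\mathrm{LIN}(2,9k,k)$. Since $\sum_{j\le r}n_j=n$, we have $\prod_j(1+n_j)\le(1+n/r)^r$. Lemmas A.1 and A.2 now bound the total number of labellings by
$$(C(1+n/r))^{3r}\,\big(2k(1+n/r)\big)^{Ckr}\le\big(2k(1+n/m)\big)^{C'm}.$$
Here we used $kr=O(m)$ and $n/r\le kn/m$. Shattering thus forces $n=O(m\log2k)$.

### A.2 Lower bounds in Theorem 3.1

**One record per cell in many grids.** For binary strings, $u\preceq z$ means that $u$ is a prefix of $z$, and $z[\ell]$ is the $\ell$-th bit of $z$. Fix $L,t\ge1$, and let
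$$Q=\{(a,u,v):1\le a\le t,\ u,v\text{ binary strings},\ |u|+|v|=L-1\}.$$
Then $|Q|=tL2^{L-1}$.

Given $f:Q\to\{0,1\}$, we build $2^{L+1}$ *records* $(\sigma;z_0,\dots,z_t)$, each with a label $\sigma\in\{0,1\}$ and strings $z_a\in\{0,1\}^L$. There is one record for each pair $(\sigma,z_0)$. Its other bits are defined successively, for $a=1,\dots,t$ and $\ell=1,\dots,L$, by
$$z_a[\ell]=z_{a-1}[L-\ell+1]\oplus\sigma\oplus f\big(a,\ z_{a-1}[1..L-\ell],\ z_a[1..\ell-1]\big).$$

**Lemma A.3.**

1. *For each $a$ and all $u,v$ with $|u|+|v|=L$, exactly one record of each label has $u\preceq z_{a-1}$ and $v\preceq z_a$.*
2. *For each $q=(a,u,v)\in Q$, exactly one record has $u0\preceq z_{a-1}$ and $v0\preceq z_a$. Its label is $f(q)$.*

*Proof.* We prove (1) by induction on $a$ and then on $|v|$. For $|v|=0$ it holds by construction if $a=1$. For $a>1$ it is the case $|v|=L$ of the previous value of $a$.

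Now let $|u|+|v|=L-1$. By induction, for each label $\sigma$ and each bit $\beta$, exactly one record of label $\sigma$ has $u\beta\preceq z_{a-1}$ and $v\preceq z_a$. The bit of $z_a$ that follows $v$ is $\beta\oplus\sigma\oplus f(a,u,v)$. For fixed $\sigma$, the two values of $\beta$ give the two extensions of $v$, which completes the induction. For $\beta=0$, this bit is $0$ exactly when $\sigma=f(a,u,v)$. This proves (2). ∎

Call the record in part (2) the *owner* of $q$. We will find points $x_q$, independent of $f$, at which the owner decides the vote. This shatters $|Q|$ points.

**Dimension $d\ge3$.** Let $t=\lfloor(d-1)/2\rfloor$ and work in $\mathbb R^{2t+1}\subseteq\mathbb R^d$. Encode strings by $\phi(z)=\sum_\ell z[\ell]4^{-\ell}\in[0,1/3]$. For $|u|\le|z|$,
$$16^{|u|}(\phi(z)-\phi(u))^2\ \begin{cases}\le1/9&\text{if }u\preceq z,\\ \ge4/9&\text{otherwise.}\end{cases}$$

For $q=(a,u,v)$, define weights and targets by
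$$(\lambda_{a-1},\theta_{a-1})=(16^{|u|+1},\phi(u0)),\qquad(\lambda_a,\theta_a)=(16^{|v|+1},\phi(v0)),$$
and $(\lambda_j,\theta_j)=(1/t,0)$ for the other $j\in\{0,\dots,t\}$. For a record, write $\phi_j=\phi(z_j)$ and
$$F_q=\sum_{j=0}^t\lambda_j(\phi_j-\theta_j)^2.$$
The owner of $q$ has $F_q\le3/9$, and every other record has $F_q\ge4/9$.

For small $\eta>0$, give each record a prototype $c$ with its label, and give each $q$ a point $x_q$:
$$c=(\phi_0,\ \eta\phi_1,\eta\phi_1^2,\ \dots,\ \eta\phi_t,\eta\phi_t^2),$$
$$x_q=\Big(\theta_0,\ \frac{\lambda_1\theta_1}{\eta\lambda_0},-\frac{\lambda_1}{2\eta\lambda_0},\ \dots,\ \frac{\lambda_t\theta_t}{\eta\lambda_0},-\frac{\lambda_t}{2\eta\lambda_0}\Big).$$
Expanding the square gives
$$|x_q-c|^2-|x_q|^2=\frac1{\lambda_0}\Big(F_q-\sum_{j=0}^t\lambda_j\theta_j^2\Big)+\eta^2\sum_{j=1}^t(\phi_j^2+\phi_j^4). \tag{3}$$
There are finitely many $f$ and $q$. So a single small $\eta$ makes the owner the unique nearest prototype in every case. With $m=2^{L+1}$, this proves (1).

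For $k>1$, add $k-1$ prototypes at $(0,0,-\eta M,0,\dots,0)$, exactly $\lceil k/2\rceil-1$ of them labelled $1$. For these, the left side of (3) equals $-M\lambda_1/\lambda_0+\eta^2M^2$. Choose $M$ large and then $\eta$ small. The added prototypes are then the $k-1$ nearest at every $x_q$, and the owner casts the deciding vote.

Take $2^{L+1}$ to be the largest power of two not exceeding $m-k+1$. It is larger than $m/4$, so we obtain $\Omega(dm\log m)$ whenever $m-k+1\ge4$. Otherwise $m\le4$. In that case two groups of $k$ coincident prototypes realize any halfspace, which gives $\Omega(d)$.

**The plane.** For $k\le3$, put $k$ equally labelled prototypes at each of $\lfloor m/k\rfloor$ distinct points. This shatters $\Omega(m)$ points, and it works on the line as well.

For $k\ge4$, take $t=1$ and choose $L$ with $2^{L+1}\le k<2^{L+2}$. Read $z_0$ and $z_1$ as integers, most significant bit first. For $q=(1,u,v)$, let $\alpha$ and $\beta$ be the largest $L$-bit integers with prefixes $u0$ and $v0$, respectively. Consider the quadrant $\{z_0\le\alpha,\ z_1\le\beta\}$.

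Write $[u]$ for the set of strings with prefix $u$. The quadrant is the disjoint union of $[u0]\times[v0]$ and the boxes
$$[u']\times[v0],\qquad[u0]\times[v'],\qquad[u']\times[v'],$$
where $u'<u$ has length $|u|$ and $v'<v$ has length $|v|$. By Lemma A.3(1), a box of either of the first two kinds contains one record of each label, and a box of the third kind contains two of each. The quadrant therefore contains an odd number $N_q\le k$ of records, and $N_q$ does not depend on $f$. Exactly $(N_q-1)/2+f(q)$ of these records have label $1$.

Put $p=(3^{z_0},3^{z_1})$ for each record, and $\nu_q=(3^{-\alpha},3^{-\beta})$. Then $\langle\nu_q,p\rangle\le2$ inside the quadrant and $\langle\nu_q,p\rangle>3$ outside it. Place the prototype of the record at $-\eta p$. Add $k$ padding prototypes at $(i,i)$ for $i=1,\dots,k$, labelled $0,1,0,1,\dots$. With $j=k-N_q$, set
$$x_q=b_q\nu_q,\qquad b_q=\frac{j+1/2}{\langle\nu_q,(1,1)\rangle}.$$

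The quantity $|x_q-c|^2-|x_q|^2$ equals $2i(i-j-1/2)$ at the $i$-th padding prototype. It equals $2\eta b_q\langle\nu_q,p\rangle+\eta^2|p|^2$ at a record. So for small $\eta$, the $k$ nearest prototypes are the first $j$ padding prototypes and the $N_q$ records in the quadrant. The number of them labelled $1$ is
$$\lfloor j/2\rfloor+(N_q-1)/2+f(q)=\lceil k/2\rceil-1+f(q),$$
and the vote is $f(q)$.

Thus at most $2k$ prototypes shatter $L2^{L-1}=\Omega(k\log k)$ points. Taking $\lfloor m/(2k)\rfloor$ distant translates gives $\Omega(m\log k)$.

**The line.** For $k\ge4$, place prototypes at $1,\dots,2k$ and label the first $k$ of them $1,0,1,0,\dots$. Each window $\{2i+1,\dots,2i+k\}$, for $0\le i\le\lfloor k/2\rfloor$, is the voting set at its midpoint. The first window contains $\lceil k/2\rceil$ ones.

Moving to the next window drops one prototype of each label and adds two whose labels are free. So in each later window we can make the number of ones $\lceil k/2\rceil$ or $\lceil k/2\rceil-1$, as we wish. This shatters $\lfloor k/2\rfloor$ points, and distant translates give $\Omega(m)$. Theorem 3.1 is proved. ∎

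### A.3 Counting packings of convex sets

From here on, constants $c,C$ may depend on $d$ and $B$. Let $\mathbb B$ be the closed unit ball. For an affine map $S$ of $\mathbb R^d$, put $\|S\|=\sup_{x\in\mathbb B}|S(x)|$. This is a norm on a space of dimension $d(d+1)$. If the linear part of $S$ has least singular value $s_{\min}(S)>0$, then
$$\|S^{-1}S'-\mathrm{id}\|\le\|S'-S\|/s_{\min}(S). \tag{4}$$

For each *scale* $\rho\in\{1,\frac12,\frac14,\dots\}$, consider the affine maps $T$ with
$$T(\mathbb B)\subseteq[0,1]^d,\qquad\rho/2<\operatorname{vol}T(\mathbb B)\le\rho.$$
Choose such maps $T_1,T_2,\dots$ for as long as possible, subject to $\|T_i^{-1}T_j-\mathrm{id}\|>1/2$ for $i<j$. The maps are bounded and have $s_{\min}\ge c\rho$, so by (4) the process stops. Call the chosen maps the *frames* of scale $\rho$.

A frame $T$ has a *core* $E_T=T(\frac12\operatorname{int}\mathbb B)$ and an *envelope* $H_T=T(2d\,\mathbb B)$. A *packing* is a finite set of frames with pairwise disjoint cores. Cores lie in the unit cube, so every packing $I$ satisfies
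$$\sum_{T\in I}\operatorname{vol}H_T\le(4d)^d. \tag{5}$$

Every convex $K\subseteq[0,1]^d$ of positive volume has a frame $T$ with $E_T\subseteq K\subseteq H_T$. Indeed, John's theorem gives an affine $J$ with $J(\mathbb B)\subseteq\overline K\subseteq J(d\,\mathbb B)$. By maximality, some frame $T$ of the same scale has $\|T^{-1}J-\mathrm{id}\|\le1/2$. The support function of $T^{-1}J(\mathbb B)$ is then at least $1/2$ on unit vectors, and $T^{-1}J(d\,\mathbb B)\subseteq2d\,\mathbb B$. These two facts give the inclusions.

Fix one such frame for each $K$. Disjoint convex sets then have distinct frames, and these frames form a packing.

**Lemma A.4.** *Let $b=2d(d+1)$. Among any $a\ge1$ frames of scale $\rho$, there is one whose core meets at least*
$$D(a)=\max\{1,ca\rho\}^{b/(b-1)}$$
*of the $a$ cores, its own included.*

*Proof.* Fix a frame $T$ of scale $\rho$ and a number $\theta\in(0,1]$. We first count the frames $T'$ of this scale with $\operatorname{vol}(E_T\cap E_{T'})\ge\theta\rho$.

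For $S=T^{-1}T'$, both $S(\mathbb B)$ and $S^{-1}(\mathbb B)$ cover at least a $\theta$ fraction of $\mathbb B$. An ellipsoid lies in a slab whose width is its shortest axis. Hence all singular values of $S$ lie in $[c\theta,C/\theta]$. Since $S(\mathbb B)$ meets $\mathbb B$, we also have $\|S\|\le C/\theta$. By (4) and the choice of frames, these maps $S$ are $c\theta$-separated in norm. Comparing volumes in the space of affine maps shows that there are at most $C\theta^{-b}$ of them.

It follows that the $i$-th largest overlap of $E_T$ with a core of scale $\rho$ has volume at most $C\rho\,i^{-1/b}$. If $E_T$ meets $N$ of the given cores, then
$$\sum_{T'}\operatorname{vol}(E_T\cap E_{T'})\le C\rho N^{1-1/b}.$$
On the other hand, the Cauchy–Schwarz inequality on the unit cube gives
$$\sum_{T,T'}\operatorname{vol}(E_T\cap E_{T'})\ge\Big(\sum_T\operatorname{vol}E_T\Big)^2\ge ca^2\rho^2,$$
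where the sums run over the given frames. So some $T$ has $N^{1-1/b}\ge ca\rho$, and always $N\ge1$. ∎

The exponent $b/(b-1)$ is larger than one, and this is what removes the logarithm.

**Lemma A.5.** *Let $\gamma=1/(2b)$. For every scale $\rho$ and every $\zeta>0$,*
$$\sum_I\zeta^{|I|}\le\exp(C\zeta^\gamma/\rho),$$
*where the sum is over packings whose frames all have scale $\rho$.*

*Proof.* For a set $A$ of frames of scale $\rho$, let $Z(A)$ be the sum restricted to packings $I\subseteq A$. Put
$$\psi(a)=\frac{\log(1+\zeta D(a))}{D(a)},\qquad\Psi(a)=\sum_{i=1}^a\psi(i).$$
The function $\psi$ is nonincreasing. We prove $Z(A)\le e^{\Psi(|A|)}$ by induction, starting from $Z(\emptyset)=1$.

Let $|A|=a$ and $D=D(a)$, and take $T\in A$ from Lemma A.4. A packing either omits $T$, or consists of $T$ and frames whose cores miss $E_T$. Therefore
$$Z(A)\le e^{\Psi(a)}\big(e^{-\psi(a)}+\zeta e^{-D\psi(a)}\big).$$
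With $y=\zeta D/(1+\zeta D)$, the bracket equals $(1-y)^{1/D}+y/D$. This is at most $1$ by Bernoulli's inequality, which completes the induction.

Finally, $\log(1+x)\le x^\gamma/\gamma$, and $p=(1-\gamma)b/(b-1)$ exceeds $1$. Hence
$$\sum_{a\ge1}\psi(a)\le\frac{\zeta^\gamma}\gamma\sum_{a\ge1}\max\{1,ca\rho\}^{-p}\le C\zeta^\gamma/\rho.\qquad∎$$

Given $m$ and $\varepsilon\in(0,1/2]$, call a convex subset of the cube *large* if it has positive volume and its frame has scale greater than $\varepsilon/m$. Call it *small* otherwise. A small set has volume at most $C\varepsilon/m$. Let $\mathcal I_\varepsilon$ be the family of packings of at most $m$ frames, all of scale greater than $\varepsilon/m$.

**Lemma A.6.**

1. $|\mathcal I_\varepsilon|\le\varepsilon^{-Cm}$.
2. *Suppose Assumption 3.1 holds and $m\le\varepsilon^2n$. With probability at least $1-e^{-\varepsilon n}$, every union of at most $m$ disjoint small convex sets contains at most $C\varepsilon n$ sample points.*

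*Proof.* (1) Apply Lemma A.5 at each scale with $\zeta=\varepsilon^{1/\gamma}$. Since $\sum_{\rho>\varepsilon/m}1/\rho\le2m/\varepsilon$, we get $|\mathcal I_\varepsilon|\,\zeta^m\le e^{Cm}$.

(2) Put $M=m/\varepsilon$, so that $M\le\varepsilon n$, and put $s=2/\gamma$. Give each frame $T$ of scale $\rho\le1/M$ the weight
$$\omega_T=\log\Big(1+\frac1{M\rho}\Big)\ge\log2.$$
For a nonempty packing $I$ of at most $m$ such frames, let
$$W_I=\sum_{i=1}^n\max_{T\in I}\omega_T\mathbf 1\{X_i\in H_T\}.$$
Since $\operatorname{vol}H_T\le C\rho$,
$$\mathbb Ee^{W_I}\le\Big(1+\sum_{T\in I}B\operatorname{vol}(H_T)(e^{\omega_T}-1)\Big)^n\le(1+Cm/M)^n\le e^{C\varepsilon n}.$$
Also $e^{-s\omega_T}\le(M\rho)^s$. Applying Lemma A.5 at scale $\rho$ with $\zeta=(M\rho)^s$ gives
$$\sum_I\exp\Big(-s\sum_{T\in I}\omega_T\Big)\le\prod_{\rho\le1/M}\exp(CM^2\rho)\le e^{C\varepsilon n}.$$
Now apply Markov's inequality to $\sum_I\exp(W_I-s\sum_{T\in I}\omega_T)$. With probability at least $1-e^{-\varepsilon n}$,
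$$W_I-s\sum_{T\in I}\omega_T\le C\varepsilon n\qquad\text{for all }I. \tag{6}$$

Take at most $m$ disjoint small convex sets. Those with at most $\max\{2s,d\}$ sample points each contain at most $Cm\le C\varepsilon n$ points in total. The others have positive volume, because almost surely no hyperplane contains $d+1$ sample points. Let $I$ be their packing, and let $N_T>2s$ be the number of sample points in the set with frame $T$. By disjointness, $W_I\ge\sum_TN_T\omega_T$. So (6) gives $\frac{\log2}2\sum_TN_T\le C\varepsilon n$. ∎

### A.4 Proof of Theorem 3.2

We may assume $m\le n/4$. Let $\varepsilon$ range over the powers of two in $[\sqrt{m/n},1/2]$, and let $\varepsilon_0\le2\sqrt{m/n}$ be the smallest of them.

**Crowded points.** For $I\in\mathcal I_\varepsilon$, let $O_I$ be the set of points that lie in more than $1/\varepsilon$ envelopes of $I$. By (5), $P(X\in O_I)\le C\varepsilon$. Hence
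$$\mathbb E\exp\big(\#\{i:X_i\in O_I\}\big)\le e^{C\varepsilon n}.$$
Also $|\mathcal I_\varepsilon|\le\varepsilon^{-Cm}\le e^{C\varepsilon n}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\varepsilon n}$ every $O_I$ contains at most $C\varepsilon n$ sample points.

Let $\Omega$ be the event that this statement and Lemma A.6(2) hold for all our values of $\varepsilon$. Its complement has probability at most $\sum_\varepsilon2e^{-\varepsilon n}\le C/\sqrt n$.

**Local competitions.** For $I\in\mathcal I_\varepsilon$, define a class $\mathcal H_I$ by giving each $T\in I$ an arbitrary affine score and label. At a point $x\notin O_I$, only the frames with $x\in H_T$ compete, and the rule outputs the label of the unique winner. It outputs $0$ if there is no unique winner or if $x\in O_I$.

Each point involves at most $\varepsilon^{-2}$ comparisons. With $D=(d+1)m$, the class therefore gives at most $2^m(2e(1+N/(\varepsilon^2D)))^D$ labellings of $N$ points. It follows that $\mathrm{VC}(\mathcal H_I)\le Cm\log(1/\varepsilon)$.

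Take $h\in\mathrm{LIN}(d,m,1)$. Its winning regions in the cube are disjoint and convex. Let $I$ be the packing of the large regions. Give each frame the score and label of its region, removing ties on the sample as in Remark 2.1. At a sample point that lies in a large region and outside $O_I$, the original winner competes and still wins. So on $\Omega$, the rule $h$ agrees with a member of $\mathcal H_I$ on all but $C\varepsilon n$ sample points.

**Chaining.** By Haussler's bound and Lemma A.6(1), on $\Omega$ the loss vectors $(\mathbf 1\{h(X_i)\ne Y_i\})_{i\le n}$ have a $C\varepsilon$-cover in normalized Hamming distance of size at most $\exp(Cm\log^2(1/\varepsilon))$. For a loss vector $\ell$ with approximations $\ell_\varepsilon$ from these covers, write
$$\ell=\ell_{1/2}+\sum_{\varepsilon<1/2}(\ell_\varepsilon-\ell_{2\varepsilon})+(\ell-\ell_{\varepsilon_0}).$$
The last term has $\ell_1$ norm at most $C\varepsilon_0n$. The term at level $\varepsilon$ has Euclidean norm at most $C\sqrt{\varepsilon n}$, and it takes at most $\exp(Cm\log^2(1/\varepsilon))$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give
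$$G_n\le C\varepsilon_0+C\sum_\varepsilon\sqrt{\frac{\varepsilon m}n}\,\log\frac1\varepsilon+2\,\mathbb P(\Omega^c)\le C\sqrt{\frac mn}.$$

**Lower bound.** Equally spaced collinear prototypes cut the cube into $m$ equal slabs. Label each slab by its sample majority. The resulting rule has $R=1/2$ and
$$R-R_n=\frac1{2n}\sum_{j=1}^m|S_j|,$$
where $S_j$ is the sum of $2Y_i-1$ over the sample points in slab $j$. For $m\le n$ we have $\mathbb ES_j^2=n/m$ and $\mathbb ES_j^4\le4(n/m)^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\frac12\sqrt{n/m}$, and the claim follows. ∎

### A.5 Proof of Theorem 3.3

First suppose that Assumption 3.1 holds. Splitting the terms of $\Delta_n(m)$ by label and by sign shows that
$$\Delta_n(m)\le4\sup_{U,y}|(P_n-P)(U\times\{y\})|,$$
where $U$ ranges over unions of at most $m$ disjoint convex subsets of the cube.

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and let $m=\lfloor\alpha n\rfloor$ with $0<\alpha\le\varepsilon^2$. The small sets in $U$ have total probability at most $C\varepsilon$. By Lemma A.6(2), their empirical mass is also at most $C\varepsilon$, outside an event of probability $e^{-\varepsilon n}$.

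For a large set $K$ with frame $T$, divide $[-2d,2d]^d$ into grid cells of side $\varepsilon$ and map them by $T$. Let $K^-$ be the union of the cells contained in $K$, and let $K^+$ be the union of those meeting $K$. In the coordinates of $T$, the boundary cells lie within distance $\varepsilon\sqrt d$ of the boundary of a convex subset of $2d\,\mathbb B$. Hence
$$\operatorname{vol}(K^+\setminus K^-)\le C\varepsilon\operatorname{vol}H_T.$$
By (5), the union of the large sets lies between two sets $U^-\subseteq U^+$ with $P(X\in U^+\setminus U^-)\le C\varepsilon$.

By Lemma A.6(1), the number of possible pairs $(U^-,U^+)$ is at most $\varepsilon^{-Cm}3^{(4d/\varepsilon)^dm}$. This is at most $e^{\varepsilon^2n}$ if $\alpha$ is small enough in terms of $\varepsilon$. By Hoeffding's inequality, all the sets $U^\pm\times\{y\}$ then have deviation at most $\varepsilon$, except with probability $8e^{-\varepsilon^2n}$. The Borel–Cantelli lemma gives, almost surely,
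$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \Delta_n(\lfloor\alpha n\rfloor)=0. \tag{7}$$

Now let $X$ have an arbitrary density, and fix $\delta\in(0,1)$. Choose a bounded set $A$ on which the density is bounded and such that $P(X\in A)\ge1-\delta$. The $N_n$ observations with $X_i\in A$ are independent draws from the conditional law, which satisfies Assumption 3.1 after an affine change of coordinates. Writing $\Delta^A$ for their deviation from that law, we have
$$\Delta_n(m_n)\le\Delta^A_{N_n}(m_n)+|N_n/n-P(X\in A)|+P_n(X\notin A)+P(X\notin A).$$
Almost surely $N_n/n\to P(X\in A)$, so $m_n=o(N_n)$. By (7), the right side has limit superior at most $2\delta$. Letting $\delta\to0$ finishes the proof. ∎

### A.6 Proof of Theorem 3.4

**Sufficiency.** In part 1 this follows from Theorem 3.3 and bounded convergence, since $|R_n(h)-R(h)|\le\Delta_n(m)$ for $h\in\mathrm{NN}(d,m,1)$. In parts 2 and 3 it follows from Theorem 3.1 and the standard bound $G_n(\mathcal H)\le C\sqrt{\mathrm{VC}(\mathcal H)/n}$.

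**Necessity.** In parts 1 and 2, apply the lower bound of Theorem 3.2 with $\min\{m_n,n\}$ prototypes.

For part 3, suppose that $m_n\log m_n\ge c_0n$ for some $c_0>0$ and infinitely many $n$. We construct nested families $\mathcal B_j$, each consisting of $N_j$ disjoint closed balls, starting from a single ball.

Given $\mathcal B_{j-1}$, choose one of these sample sizes $n_j>n_{j-1}$ such that $m=m_{n_j}\ge16N_{j-1}^2$. Let $m'$ be the largest power of two not exceeding $m/N_{j-1}$. Take the shattered set from (1) for $m'$ prototypes, together with the finitely many prototypes used for its labellings. Put a scaled copy of this configuration near the centre of each ball of $\mathcal B_{j-1}$. Make the copies small enough to lie inside their balls and to have diameter less than their mutual distances.

Since $m'>m/(2N_{j-1})\ge2\sqrt m$, the $m$ prototypes shatter
$$N_j\ge N_{j-1}\frac{m'}4\log_2\frac{m'}2\ge cm\log m\ge cc_0n_j$$
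points. Every nearest prototype in the construction is unique. So the shattering rules are constant on sufficiently small balls about these points. Let $\mathcal B_j$ consist of such balls, chosen disjoint, inside their parents, and of radius at most $2^{-j}$.

All parents have the same number of children. Hence there is a law for $X$ that gives mass $1/N_j$ to every ball of $\mathcal B_j$, for every $j$. Let $Y$ be an independent fair coin, so that every rule has $R=1/2$.

At sample size $n_j$, label each ball of $\mathcal B_j$ by its sample majority. Every ball contributes a nonnegative amount to $1/2-R_{n_j}$, and a ball with exactly one observation contributes $1/(2n_j)$. Therefore
$$G_{n_j}(\mathrm{NN}(d,m_{n_j},1))\ge\tfrac12(1-1/N_j)^{n_j-1},$$
which is bounded away from zero. The sequence is not safe.

**Consistency.** A minimizer of $R_n$ has expected test error at most $\inf_hR(h)+2G_n$. It remains to show that the infimum tends to the Bayes error, for which we use the grid construction of [4].

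Let $\pi(x)=P(Y=1\mid X=x)$ and fix $\varepsilon>0$. Choose a uniformly continuous $g:\mathbb R^d\to[0,1]$ with $\mathbb E|\pi(X)-g(X)|\le\varepsilon$, and a cube of probability at least $1-\varepsilon$. Put a prototype $c$ at the centre of each cell of a fine grid on the cube, with label $\mathbf 1\{g(c)\ge1/2\}$.

Let $c(X)$ be the prototype nearest to $X$. The excess error of this rule is at most $2\,\mathbb E|\pi(X)-g(c(X))|$, which is at most $6\varepsilon$ once the grid is fine enough. Since $m_n\to\infty$, the rule belongs to $\mathrm{NN}(d,m_n,1)$ for all large $n$, after duplicating prototypes. ∎
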